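# Efficient Matrix Recovery via Ridge Cleaning and Spatially Resolved Wavelet Shrinkage under Unknown Separable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single $p\times n$ matrix, with $p$ proportional to $n$, is observed in Gaussian noise whose row and column covariances are both unknown. We determine how accurately its wavelet coefficients can be estimated. The answer is an explicit Fisher information that varies from one coefficient to another. It lies strictly between the information in the raw coefficient and that of an oracle who knows the covariances, unless those two coincide. It is attained by subtracting a data-driven mixture of ridge regressions from each coefficient. Followed by scalar shrinkage, this procedure is locally asymptotically minimax, with the exact constant, on coefficient boxes that include the mixed Hölder classes. The lower bound applies to all estimators. The covariances are arbitrary deterministic matrices with eigenvalues bounded above and below.

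## 1 Introduction

We study the recovery of a signal $S\in\mathbb R^{p\times n}$ from one observation of
$$Y=S+Z,\qquad Z=A^{1/2}XB^{1/2},\tag{1}$$
where $X$ has independent Gaussian entries and $A,B$ are unknown. When $p\asymp n$, the number of covariance parameters is of the same order as the number of observations, so the noise cannot be whitened. We first recall two families of methods for this model.

### 1.1 Optimal Shrinkage under Colored Noise

For low-rank $S$, optimal shrinkage keeps the outlying singular vectors of $Y$ and corrects the singular values [1,2]. Su and Wu [3] made it data-driven for the model (1). The optimality in these works is among singular value shrinkers.

Further gains are available with more knowledge of the noise. The covariances may be known [4,5], there may be extra noise samples [6], the entries may be independent [7], or the precision matrices may be sparse [8]. Information-theoretic limits have been studied for known covariances [5] and for rotationally invariant noise [9].

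### 1.2 Wavelet Shrinkage for Mixed Hölder Matrices

Balanced partition trees on the rows and columns generate a tensor Haar basis. Mixed Hölder regularity is equivalent to decay of the coefficients in this basis, and shrinking the coefficients is nearly minimax in white noise [10]. In correlated noise, the thresholds should follow the variance of each coefficient [11].

Su [12] combined the two methods under (1). That procedure applies optimal shrinkage, learns the trees, and then thresholds each coefficient using a spatially resolved variance estimate.

### 1.3 Motivations

The proposal in [12] is that a spectral step can lower the noise in a wavelet coefficient even though $A$ and $B$ are unknown. This raises three questions. How low can the noise in a given coefficient be made? Which spectral step achieves that level? Could a method of some other kind do better?

To our knowledge, no sharp lower bound accounts for unknown, unstructured $A$ and $B$. Results for invariant noise do not apply, because they make all wavelets equivalent.

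### 1.4 Contributions

We answer the three questions for bases fixed in advance.

1. **An estimator with an observable variance.** We predict the noise in each coefficient by a mixture of ridge regressions. The covariance of the ridge errors has a closed-form estimate, which gives the weights and confidence intervals (Theorem 4.1). The method uses the bulk of the spectrum and needs no outlier.
2. **A matching lower bound.** At every $(A,B)$, the risk is asymptotically no larger than the minimax risk of a statistician who is told the global and local noise spectra to any fixed accuracy (Theorem 4.2). This gives the exact efficiency bound for one coefficient and the optimal error for imputing a missing entry (Corollary 4.3).
3. **The cost of unknown covariances.** Whenever knowing $A$ and $B$ would improve on the raw coefficient, part of that improvement, but not all, can be had without knowing them (Proposition 4.4).

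The main difficulty is the lower bound. We hide the eigenvectors of $A$ and $B$ while keeping their alignment with each wavelet. We then show that the score of this mixture is asymptotically a matrix element of a spectral function of the data.

Several ingredients are borrowed. The ridge imputation formula appears in [13]; related predictors are in [14,15]. Our variance estimate is a two-sided relative of generalized cross-validation [16]. Equations (2) below are the standard ones for separable matrices [17]. The central limit argument uses Gaussian integration by parts as in [18]. Our integration by parts over rotations is in the spirit of Voiculescu's liberation gradient [19]. The smoothing kernels of Appendix A.4 are spectral measures of rank-one perturbations [20].

Section 2 gives the assumptions, Section 3 the algorithm, and Section 4 the guarantees. Section 5 contains examples. All proofs are in the appendix.

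## 2 Preliminaries

### 2.1 Required Assumptions

Fix orthonormal bases of $\mathbb R^p$ and $\mathbb R^n$, such as tree Haar bases ordered from coarse to fine. The model (1) keeps its form under a change of bases. We use these coordinates throughout, so $S_{ij}$ is a tensor wavelet coefficient.

**Assumption 2.1.** Fix $0<\tau<1$.

(i) The entries of $X$ are independent $N(0,1/n)$.

(ii) $\beta:=p/n\in[\tau,1]$.

(iii) The eigenvalues of $A$ and $B$ lie in $[\tau,1/\tau]$.

(iv) $S$ belongs to $\mathcal S=\{|S_{ij}|\le t_{ij}\text{ for all }i,j\}$, where $t_{ij}\in[0,\infty]$ may depend on $n$. For some $1\le k=o(n)$,
$$\sum_{\max(i,j)>k}t_{ij}^2=o\Big(\min\Big\{1,\ \sum_{i,j\le k}\min(t_{ij}^2,1/n)\Big\}\Big).$$

Condition (iv) says that the signal is negligible outside its leading $k\times k$ block. Nothing is assumed about the eigenvectors of $A$ and $B$.

**Definition 2.2 (Local spectra).** Let $\pi_A,\pi_B$ be the empirical spectral distributions. For $i\le k$, let $A^{(i)}$ be the principal submatrix of $A$ on $\{i,k+1,\dots,p\}$. The *local spectrum* $\nu_{1,i}$ is the probability measure with moments $\int a^q\,d\nu_{1,i}=((A^{(i)})^q)_{11}$. Define $\nu_{2,j}$ from $B$ in the same way. The *profile* of the coefficient $(i,j)$ is
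$$\mathfrak p_{ij}=(\beta,\pi_A,\pi_B,\nu_{1,i},\nu_{2,j}).$$
The neighborhood $\mathcal N_\varepsilon(A,B)$ consists of the covariance pairs with eigenvalues in $[\tau/2,2/\tau]$ whose two global and $2k$ local spectra are each within 1-Wasserstein distance $\varepsilon$ of those of $(A,B)$.

**Definition 2.3 (Integral transforms).** Let $\mathfrak p=(\beta,\pi_1,\pi_2,\nu_1,\nu_2)$, where $0<\beta\le1$ and the four probability measures have compact support in $(0,\infty)$. For $\lambda>0$, let $(d,x,y)$ be the positive solution of
$$d=\beta\int\frac{a\,d\pi_1(a)}{a+x}=\int\frac{b\,d\pi_2(b)}{b+y},\qquad \lambda=dxy.\tag{2}$$
It exists and is unique: as $d$ increases through $(0,\beta)$, both $dx$ and $y$ decrease, and $\lambda$ falls from $\infty$ to $0$. Tildes refer to a second value $\tilde\lambda$. Put
$$\nu_1^{(q)}=\int\frac{a^q\,d\nu_1(a)}{(a+x)(a+\tilde x)},\qquad \nu_2^{(q)}=\int\frac{b^q\,d\nu_2(b)}{(b+y)(b+\tilde y)},$$
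and define $\pi_1^{(q)},\pi_2^{(q)}$ likewise. Set
$$h(\lambda)=\frac1d\int\frac{d\nu_1}{a+x}\int\frac{d\nu_2}{b+y},\qquad 
\kappa(\lambda,\tilde\lambda)=\frac{\nu_1^{(1)}\nu_2^{(1)}}{d\tilde d-\beta\pi_1^{(2)}\pi_2^{(2)}},\qquad 
K(\lambda,\tilde\lambda)=\frac{\kappa(\lambda,\tilde\lambda)}{h(\lambda)h(\tilde\lambda)}.$$

**Definition 2.4 (Local information).** Fix a dense sequence $\lambda_1,\lambda_2,\dots$ in $(0,\infty)$. Let $\mathcal W_m=\{w\in\mathbb R^m:\sum_q w_q=1,\ \|w\|\le m\}$, and define
$$v_m(\mathfrak p)=\min_{w\in\mathcal W_m}\sum_{q,q'}w_qw_{q'}K(\lambda_q,\lambda_{q'}),\qquad \mathcal I(\mathfrak p)=\frac1{\inf_m v_m(\mathfrak p)}.$$
The functions $v_m$ are weakly continuous in $\mathfrak p$ and decrease with $m$. Rescaling the weights gives
$$\mathcal I=\sup_w\frac{(w^\top h)^2}{w^\top\kappa w}=\sup_w\{2w^\top h-w^\top\kappa w\},\tag{3}$$
where $w$ ranges over real weights on finitely many values of $\lambda$.

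### 2.2 Results on the Bounded Normal Mean

Let $\rho(t,\sigma^2)$ be the minimax squared error for estimating $\theta\in[-t,t]$ from $N(\theta,\sigma^2)$. We use the following standard facts [21,22].

The function $\rho(t,\sigma^2)=\sigma^2\rho(t/\sigma,1)$ is continuous, nondecreasing in both arguments, and comparable to $\min(t^2,\sigma^2)$. Moreover $\rho(t,1)\sim t^2$ as $t\to0$, and $\rho(t,1)\to1$ as $t\to\infty$.

For $\sigma=1$ and finite $t$, the unique minimax rule $\eta_t$ is the posterior mean under a symmetric, finitely supported least favorable prior. Hence $|\eta_t|\le t$, $\eta_t(0)=0$ and $0\le\eta_t'\le t^2$. The map $(t,z)\mapsto\eta_t(z)$ is continuous, since limits of least favorable priors are least favorable.

## 3 Proposed Algorithm

For a matrix $W$, write
$$L_\lambda=(WW^\top+\lambda)^{-1},\qquad R_\lambda=(W^\top W+\lambda)^{-1},\qquad M_\lambda=WR_\lambda.$$
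Take $W$ to be $Y$ with its first $k$ rows and columns removed. For $i,j\le k$, let $r_i=(Y_{i\ell})_{\ell>k}$ and $c_j=(Y_{\ell j})_{\ell>k}$. The ridge residual and its estimated covariance are
$$e_{ij}(\lambda)=Y_{ij}-c_j^\top M_\lambda r_i,\qquad 
\widehat K_{ij}(\lambda,\tilde\lambda)=\frac{n\lambda\tilde\lambda\,(r_i^\top R_\lambda R_{\tilde\lambda}r_i)(c_j^\top L_\lambda L_{\tilde\lambda}c_j)}{\operatorname{Tr}(M_\lambda M_{\tilde\lambda}^\top)}.\tag{4}$$
One SVD of $W$ serves all coefficients and all values of $\lambda$.

**Algorithm 1 (Ridge cleaning and wavelet shrinkage).**

**Input:** $Y$, the integers $k$ and $m$, and the bounds $t_{ij}$.

**Compute**, for each $i,j\le k$:

(i) the positive semidefinite part $\widehat K_{ij}^+$ of the matrix $(\widehat K_{ij}(\lambda_q,\lambda_{q'}))_{q,q'\le m}$;

(ii) a minimizer $\widehat w$ of $w^\top\widehat K_{ij}^+w$ over $\mathcal W_m$, and $\widehat v_{ij}=\max(\widehat w^\top\widehat K_{ij}^+\widehat w,\,1/m)$;

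(iii) the cleaned coefficient $\widehat Y_{ij}=\sum_q\widehat w_qe_{ij}(\lambda_q)$, and $\widehat\sigma_{ij}=(\widehat v_{ij}/n)^{1/2}$.

**Output:** the matrix $\widehat S^{(m)}$ that vanishes outside the leading block and has, inside it,
$$\widehat S^{(m)}_{ij}=\begin{cases}\widehat Y_{ij},&\sqrt n\,t_{ij}>m,\\ \widehat\sigma_{ij}\,\eta_{t_{ij}/\widehat\sigma_{ij}}(\widehat Y_{ij}/\widehat\sigma_{ij}),&\text{otherwise.}\end{cases}$$

No step uses $A$ or $B$. Only the last step uses the bounds $t_{ij}$.

## 4 Theoretical Guarantees

Assumption 2.1 is in force throughout this section.

**Theorem 4.1 (Distribution of the cleaned coefficients).** Fix $m\ge\tau^{-2}$, and suppose that $S$ vanishes outside the leading block. Uniformly in $A$, $B$, $S$ and $i,j\le k$,
$$\frac{\widehat Y_{ij}-S_{ij}}{\widehat\sigma_{ij}}\Rightarrow N(0,1),\qquad \widehat v_{ij}-v_m(\mathfrak p_{ij})\xrightarrow{\ \mathbb P\ }0,\qquad n\,\mathbb E(\widehat Y_{ij}-S_{ij})^2-v_m(\mathfrak p_{ij})\to0.$$

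Our main result compares Algorithm 1 with all estimators. Define
$$\mathcal R_m(A,B)=\sum_{i,j\le k}\rho\Big(t_{ij},\frac{v_m(\mathfrak p_{ij})}n\Big),\qquad 
\mathcal R^*_\varepsilon(A,B)=\inf_{\widehat S}\ \sup_{(A',B')\in\mathcal N_\varepsilon(A,B)}\ \sup_{S\in\mathcal S}\ \mathbb E_{S,A',B'}\|\widehat S-S\|_F^2.$$
The estimators in the infimum may depend on the center $(A,B)$.

**Theorem 4.2 (Exact local minimaxity).** For every $\varepsilon>0$ there is $m_0$ with the following property. For each $m\ge m_0$, all sufficiently large $n$, and all $A,B$ satisfying Assumption 2.1(iii),
$$(1-\varepsilon)\sup_{S\in\mathcal S}\mathbb E_{S,A,B}\|\widehat S^{(m)}-S\|_F^2\ \le\ \mathcal R_m(A,B)\ \le\ (1+\varepsilon)\,\mathcal R^*_\varepsilon(A,B).$$

**Corollary 4.3 (Efficiency bound and imputation).** Let $k=1$, $t_{11}=\infty$, and $t_{ij}=0$ otherwise. If $\mathfrak p_{11}\to\mathfrak p$, then
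$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}n\mathcal R^*_\varepsilon=\lim_{\varepsilon\to0}\limsup_{n\to\infty}n\mathcal R^*_\varepsilon=\frac1{\mathcal I(\mathfrak p)}.$$
The same limits hold for the minimax squared error of predicting $Z_{11}$ from the other entries of $Z$.

In this setting, the raw coefficient has variance $n^{-1}\int a\,d\nu_1\int b\,d\nu_2$. Generalized least squares with known $A,B$ has variance $(n\int a^{-1}d\nu_1\int b^{-1}d\nu_2)^{-1}$.

**Proposition 4.4.** For every profile,
$$\Big(\int a\,d\nu_1\int b\,d\nu_2\Big)^{-1}\le\ \mathcal I(\mathfrak p)\ \le\int\frac{d\nu_1}a\int\frac{d\nu_2}b.$$
Both inequalities are strict unless $\nu_1$ and $\nu_2$ are both point masses.

**Corollary 4.5 (Mixed Hölder matrices).** Take Haar bases of two balanced trees, ordered by decreasing support. Let $|I_i|,|J_j|$ be the normalized sizes of the supporting folders. Fix $\alpha,L_0>0$ and put $t_{ij}=L_0(|I_i||J_j|)^{\alpha+1/2}$. Then Theorem 4.2 holds with $k=\lceil n/\log n\rceil$, and $\mathcal R_m\asymp n^{-2\alpha/(2\alpha+1)}\log n$.

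**Remark 4.6.**

(a) *Comparison with wavelet shrinkage.* The best coordinatewise shrinkage of the raw block has maximal risk $\sum_{i,j\le k}\rho(t_{ij},A_{ii}B_{jj}/n)$. Cleaning replaces $A_{ii}B_{jj}$ by $v_m(\mathfrak p_{ij})$, which decreases to $1/\mathcal I(\mathfrak p_{ij})$. Section 5.2 shows that the ratio can be arbitrarily large.

(b) *Comparison with optimal shrinkage.* No condition is placed on the singular values of $S$. The results hold on both sides of the BBP threshold.

(c) *Meaning of the lower bound.* The neighborhood constrains spectra only. A statistician who knows, for example, that $A$ is diagonal may do better.

## 5 Examples

### 5.1 White Noise

If $A=B=I$ and $\beta=1$, then $K(\lambda,\tilde\lambda)=1/(1-d\tilde d)$ and $\mathcal I=1$. The raw coefficient is efficient.

### 5.2 Independent Columns

Let $B=I$ and $\beta<1$. Taking a single $\lambda\to0$ in (3) gives
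$$\mathcal I\ge(1-\beta)\int a^{-1}d\nu_1.$$
For instance, let $\beta=1/2$ and let $\nu_1$ be uniform on $\{1,100\}$. In units of $1/n$, the raw variance is $50.5$, the efficient variance is below $4$, and the oracle variance is about $1.98$.

### 5.3 Generic Eigenvectors

Suppose $\nu_1=\pi_1$ and $\nu_2=\pi_2$, as holds asymptotically for Haar-distributed eigenvectors. Let $\mu$ be the limiting singular value law of $Z$, and let $\psi_\lambda(s)=s/(s^2+\lambda)$. By (5) and Lemma A.1 below, $\kappa=\int\psi_\lambda\psi_{\tilde\lambda}\,d\mu$, and $h(\lambda)$ is the value at $\psi_\lambda$ of the functional
$$f\mapsto(1-\beta)\int\frac{f(s)}s\,d\mu(s)+\beta\iint\frac{sf(s)-tf(t)}{s^2-t^2}\,d\mu(s)\,d\mu(t).$$
So $\mathcal I$ is the squared norm of this functional on $L^2(\mu)$. For $\beta=1$, it is the free Fisher information [19] of the symmetrization of $\mu$.

## 6 Discussion and Future Directions

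A spectral step followed by wavelet shrinkage, the order proposed in [12], can be asymptotically optimal under unknown separable noise. The efficient spectral step predicts the noise from the bulk, and it is tuned separately for each coefficient.

The results have limits. The noise is Gaussian, and the upper bound requires bases that do not depend on $Y$. The final shrinkage uses the bounds $t_{ij}$. The proofs give no rate for $m_0$ or for the convergence in $n$. We do not determine the exact risk with learned trees or with an additional rank constraint.

## Appendix A. Proofs of the Main Results

We write $O_L(\epsilon)$ for a random variable whose $L^q$ norm is $O(\epsilon)$ for every $q$. The symbol $\succeq$ denotes the positive semidefinite order on kernels. Profiles with $\beta\in[\tau,1]$ and measures on a fixed interval form a compact set. Uniform statements may therefore be proved along subsequences on which the profile converges.

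### A.1 Kernel Identities and Proof of Proposition 4.4

Write $f[\cdot]=(f(\lambda)-f(\tilde\lambda))/(\lambda-\tilde\lambda)$, read as a derivative on the diagonal. Put
$$g_1(\lambda)=\int\frac{x\,d\nu_1}{a+x},\qquad g_2(\lambda)=\int\frac{y\,d\nu_2}{b+y},\qquad \mathsf D=d\tilde d-\beta\pi_1^{(2)}\pi_2^{(2)}.$$
Direct subtraction gives
$$g_1[\cdot]=\nu_1^{(1)}x[\cdot],\qquad -d[\cdot]=\beta\pi_1^{(1)}x[\cdot],\qquad (dx)[\cdot]=\beta\pi_1^{(2)}x[\cdot].$$
The same identities hold on the column side, without the factor $\beta$. Since $\lambda=dxy$,
$$d\tilde d(x-\tilde x)(y-\tilde y)-(dx-\tilde d\tilde x)(dy-\tilde d\tilde y)=(\lambda-\tilde\lambda)(\tilde d-d),$$
that is, $\mathsf D\,x[\cdot]\,y[\cdot]=-d[\cdot]$. Consequently,
$$h=\frac{g_1g_2}\lambda,\qquad \kappa=-\frac{g_1[\cdot]\,g_2[\cdot]}{d[\cdot]},\qquad (dy)[\cdot]=\frac{\beta\pi_1^{(1)}\pi_2^{(2)}}{\mathsf D},\qquad (dx)[\cdot]=\frac{\beta\pi_1^{(2)}\pi_2^{(1)}}{\mathsf D}.\tag{5}$$

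Both $\beta\pi_1^{(2)}$ and $\pi_2^{(2)}$ are smaller than $\min(d,\tilde d)$. So $1/\mathsf D$ is a convergent geometric series of positive semidefinite kernels. By the Schur product theorem, $(dx)[\cdot]\succeq0$ and $(dy)[\cdot]\succeq0$, and every term of
$$\kappa=\sum_{q\ge0}\frac{\nu_1^{(1)}\nu_2^{(1)}\big(\beta\pi_1^{(2)}\pi_2^{(2)}\big)^q}{(d\tilde d)^{q+1}}\tag{6}$$
is positive semidefinite. The term $q=0$ is the Gram kernel of
$$\phi_\lambda(a,b)=\frac1{d(a+x)(b+y)}\quad\text{in } L^2(ab\,d\nu_1\,d\nu_2),$$
and $h(\lambda)=\langle\phi_\lambda,1/(ab)\rangle$.

*Proof of Proposition 4.4.* Given weights $w_\lambda$, set
$$F_0=\sum_\lambda w_\lambda\phi_\lambda(a,b),\qquad F_1=\sum_\lambda w_\lambda\phi_\lambda(a,b)\frac{a_1b_1}{d(a_1+x)(b_1+y)},$$
where $a_1,b_1$ carry the measures $\pi_1,\pi_2$. The first two terms of (6) give
$$2w^\top h-w^\top\kappa w\le\|1/(ab)\|^2-\|F_0-1/(ab)\|^2-\beta\|F_1\|^2.$$
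This proves the upper bound. Equality requires a sequence of weights with $F_0\to1/(ab)$ and $F_1\to0$. But
$$F_0(a,b)-F_0(a_1,b)=\frac{a_1-a}{a_1}\int F_1\,d\pi_2(b_1).$$
Then $1/(ab)$ is a limit of functions that do not depend on $a$, so $\nu_1$ is a point mass. The same argument applies to $\nu_2$.

For the lower bound, let $\tilde\lambda\to\infty$. Then $K(\tilde\lambda,\tilde\lambda)\to\int a\,d\nu_1\int b\,d\nu_2$, which proves the inequality. Also, for fixed $\lambda$,
$$K(\lambda,\tilde\lambda)\to\frac{\int a(a+x)^{-1}d\nu_1}{\int(a+x)^{-1}d\nu_1}\cdot\frac{\int b(b+y)^{-1}d\nu_2}{\int(b+y)^{-1}d\nu_2}.$$
By Chebyshev's association inequality, this is strictly below $\int a\,d\nu_1\int b\,d\nu_2$ unless both measures are point masses. Moving a small weight from $\tilde\lambda$ to $\lambda$ then lowers the limiting variance strictly. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.1.** Let $u,v$ be unit vectors whose spectral measures for $A,B$ are $\nu_1,\nu_2$. Suppose $(\beta,\pi_A,\pi_B,\nu_1,\nu_2)$ converges. Form $L_\lambda,R_\lambda,M_\lambda$ from $Z$.

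(a) In every $L^q$, we have $\lambda u^\top L_\lambda u\to g_1$, $\lambda v^\top R_\lambda v\to g_2$ and $n^{-1}\operatorname{Tr}(I-\lambda L_\lambda)\to d$.

(b) The variables $T_\lambda=\sqrt n\,u^\top M_\lambda v$ are $O_L(1)$. They converge jointly to a centered Gaussian family with covariance $\kappa$.

*Proof.* Drop the subscript $\lambda$, and use tildes for $\tilde\lambda$. Under a variation $\dot Z$,
$$\dot L=-L\dot ZM^\top-M\dot Z^\top L,\qquad \dot M=\lambda L\dot ZR-M\dot Z^\top M.$$
So $L,R,M$ are bounded, and Lipschitz in the Frobenius norm. By Gaussian concentration, bilinear forms in their products fluctuate by $O_L(n^{-1/2})$, and normalized traces by $O_L(n^{-1})$. Expressions odd in $Z$ have mean zero.

(a) Let $1/\bar y=\mathbb E\operatorname{Tr}(AL)/n$ and $1/\bar x=\mathbb E\operatorname{Tr}(BR)/n$. Gaussian integration by parts gives, in operator norm,
$$I-\lambda\mathbb ER=\mathbb EZ^\top M=(\lambda/\bar y)\,B\,\mathbb ER+O(1/n).$$
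Thus $\lambda\mathbb ER=\bar y(\bar y+B)^{-1}+O(1/n)$, and similarly $\lambda\mathbb EL=\bar x(\bar x+A)^{-1}+O(1/n)$. Taking traces against $A$ and $B$ shows that $(\lambda/(\bar x\bar y),\bar x,\bar y)$ solves (2) up to $O(1/n)$. These numbers are bounded above and below, so uniqueness proves (a).

(b) For a matrix field $F(Z)$, let $\mathcal DF=\langle F,Z\rangle-n^{-1}\sum_{i,j}\partial_{ij}(AFB)_{ij}$. Then $\mathbb E[\Psi\,\mathcal DF]=n^{-1}\mathbb E\langle AFB,\nabla\Psi\rangle$ for smooth $\Psi$.

Take $F=Lu\bar v^\top$ with $\bar v=\bar y(\bar y+B)^{-1}v$. We find
$$\mathcal DF=u^\top M\big(I+n^{-1}\operatorname{Tr}(AL)B\big)\bar v+n^{-1}u^\top LAMB\bar v=u^\top Mv+O_L(1/n),$$
$$\langle AFB,\nabla(u^\top\tilde Mv)\rangle=\tilde\lambda(u^\top LA\tilde Lu)(\bar v^\top B\tilde Rv)-(u^\top LA\tilde Mv)(u^\top\tilde MB\bar v).$$
Both factors in the last product are odd in $Z$. The right side therefore equals $(u^\top G_1u)(v^\top G_2v)+O_L(n^{-1/2})$, where $G_1,G_2$ are bounded deterministic matrices that do not depend on $u,v$.

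Now let $\Psi$ be a complex exponential of finitely many $T_\lambda$. Every subsequential limit of their characteristic function solves the Gaussian differential equation, so the limits are Gaussian. Moreover, uniformly in $u,v$,
$$\mathbb ET_\lambda T_{\tilde\lambda}=(u^\top G_1u)(v^\top G_2v)+O(n^{-1/2}).$$
Average this identity over an orthonormal basis in $u$, in $v$, and in both. Its product form gives
$$\mathbb ET_\lambda T_{\tilde\lambda}=\frac{\mathbb E[u^\top M\tilde M^\top u]\ \mathbb E[v^\top M^\top\tilde Mv]}{n^{-1}\mathbb E\operatorname{Tr}(M\tilde M^\top)}+o(1).$$
Finally, $M\tilde M^\top=(\lambda L)[\cdot]$ and $M^\top\tilde M=(\lambda R)[\cdot]$. By (a) and (5), the ratio tends to $\kappa$. On the diagonal, the derivatives converge because the functions involved are concave in $\lambda$. ∎

*Proof of Theorem 4.1.* The leading block of $S$ affects neither the weights nor the errors, so take $S=0$. Keep only the rows $\{i,k+1,\dots,p\}$ and the columns $\{j,k+1,\dots,n\}$. This submatrix $Z'$ is again separable Gaussian. By interlacing and $k=o(n)$, its profile is $\mathfrak p_{ij}+o(1)$.

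Put $e=e_{ij}(\lambda)$, $\varphi_1=1+r_i^\top R_\lambda r_i$ and $\varphi_2=1+c_j^\top L_\lambda c_j$. Let $L',R',M'$ be formed from $Z'$. Take the Schur complement of the first row index and the first column index in
$$\begin{pmatrix}\sqrt\lambda&Z'\\Z'^\top&-\sqrt\lambda\end{pmatrix}^{-1}=\begin{pmatrix}\sqrt\lambda L'&M'\\M'^\top&-\sqrt\lambda R'\end{pmatrix}.$$
This gives
$$(L'_{11},R'_{11},M'_{11})=\frac{(\varphi_2,\varphi_1,e)}{\lambda\varphi_1\varphi_2+e^2}.$$

The function $e$ is odd in $Z'$, and its gradient is bounded by a polynomial in $\|r_i\|,\|c_j\|$. The $L^q$ Poincaré inequality gives $e=O_L(n^{-1/2})$. Lemma A.1 now yields $\varphi_1\to1/g_1$, $\varphi_2\to1/g_2$ and
$$\sqrt n\,e=\sqrt n\,M'_{11}/h(\lambda)+o_{\mathbb P}(1).$$
So the scaled residuals converge to a Gaussian family with covariance $K$.

Next, $r_i^\top R_\lambda R_{\tilde\lambda}r_i=-\varphi_1[\cdot]\to g_1[\cdot]/(g_1\tilde g_1)$, using convexity of $\varphi_1$ on the diagonal. The column factor is treated in the same way, and $n^{-1}\operatorname{Tr}(M_\lambda M_{\tilde\lambda}^\top)\to-d[\cdot]$. By (4) and (5), $\widehat K_{ij}\to K$ in probability.

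It follows that $\widehat w$ approaches the set of minimizers of $w^\top Kw$ on $\mathcal W_m$. Any two minimizers differ by a null vector of $K$, so they give the same Gaussian limit. Hence $\sqrt n\,\widehat Y_{ij}\Rightarrow N(0,v_m)$. Moments converge because $\|\widehat w\|\le m$. The floor $1/m$ does not affect the limit of $\widehat v_{ij}$, since $v_m\ge\tau^2$ by Proposition 4.4. ∎

### A.3 Local Asymptotic Normality with Hidden Eigenvectors

Fix $\gamma>0$. Let $\Sigma_1$ (of size $p$) and $\Sigma_2$ (of size $n$) be diagonal with entries in $[\tau/2,2/\tau]$. For $i,j\le k$, let $\Gamma_{1,i},\Gamma_{2,j}$ be diagonal with entries in $[\gamma,1/\gamma]$ and traces $p,n$. Draw independent Haar orthogonal matrices $O_1,O_2$. In this subsection,
$$A=O_1\Sigma_1O_1^\top,\quad B=O_2\Sigma_2O_2^\top,\quad C_i=O_1\Gamma_{1,i}O_1^\top,\quad C'_j=O_2\Gamma_{2,j}O_2^\top.$$
Given $O_1,O_2$, draw independently $Z$ as in (1), $u_i\sim N(0,C_i/p)$ and $v_j\sim N(0,C_j'/n)$. Let $U,V$ be the matrices with columns $u_i,v_j$.

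For a fixed pair $(i,j)$, abbreviate $u=u_i$, $v=v_j$, $C=C_i$ and $C'=C_j'$. The experiment $\mathcal E_{ij}$ observes
$$(Z+\theta uv^\top,\ U,\ V),\qquad\theta\in\mathbb R,$$
while $O_1,O_2$ stay hidden.

We use one standard fact, which follows from Bernstein's inequality and a net argument.

**(G)** Suppose $G$ has at most $n$ rows and $o(n)$ independent centered Gaussian columns, with covariance norms $O(1/n)$. Then $\|G^\top G-\mathbb EG^\top G\|\to0$ in probability.

**Proposition A.2.** Suppose $\beta$ converges and the spectral distributions of $\Sigma_1,\Sigma_2$ converge to $\pi_1,\pi_2$. Suppose the same distributions, weighted by $\Gamma_{1,i}$ and $\Gamma_{2,j}$, converge to $\nu_1,\nu_2$. Let $\mathcal I$ be the information of the limiting profile. Under $\theta=0$, the log-likelihood ratios of $\mathcal E_{ij}$ at $\theta=\vartheta/\sqrt n$ converge, in finite-dimensional distributions, to
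$$\vartheta\,\mathsf G-\vartheta^2\mathcal I/2,\qquad \mathsf G\sim N(0,\mathcal I).$$

*Proof.* Let $N=A^{-1}ZB^{-1}$ and $\mathcal O=\sigma(Z,U,V)$. With the rotations known, the score would be $\mathsf s=\sqrt n\,u^\top Nv$. The score of $\mathcal E_{ij}$ is $\mathbb E[\mathsf s\mid\mathcal O]$.

Write the SVD as $Z=\sum_{q\le p}s_q\xi_q\zeta_q^\top$. For a function $f$, put $f(Z)=\sum_q f(s_q)\xi_q\zeta_q^\top$ and $T_f=\sqrt n\,u^\top f(Z)v$. The polar factor $Q=\sum_q\xi_q\zeta_q^\top$ satisfies $QQ^\top=I$. Constants $c$ depend only on $\tau,\gamma$, and constants $c_f$ also on $f$.

**Step 1: The candidate score.** By Lemma A.1(a), the singular value distribution converges to a law $\mu$, and $\mu(\{0\})=\lim_{\lambda\to0}(1-d/\beta)=0$. By uniqueness of Stieltjes transforms, the span of the functions $\psi_\lambda(s)=s/(s^2+\lambda)$ is dense in $L^2(\mu)$.

For matrices $F,G$ depending only on $(O_1,O_2,Z)$, define
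$$(F,G)_n:=p^{-1}\operatorname{Tr}(F^\top CGC')=\mathbb E\big[n(u^\top Fv)(u^\top Gv)\mid O_1,O_2,Z\big].$$
Apply Lemma A.1 conditionally on $O_1,O_2,u,v$. With concentration of traces, it gives $(M_\lambda,M_{\tilde\lambda})_n\to\kappa(\lambda,\tilde\lambda)$ in probability. Integration by parts gives
$$\mathbb E[\mathsf s\,T_{\psi_\lambda}]=\mathbb E\big[\lambda(u^\top L_\lambda u)(v^\top R_\lambda v)-(u^\top M_\lambda v)^2\big]\to h(\lambda),$$
so $(M_\lambda,N)_n\to h(\lambda)$ in probability as well.

The form $(\cdot,\cdot)_n$ is comparable to the normalized Frobenius product. Its limit therefore extends to an inner product $(\cdot,\cdot)$ equivalent to that of $L^2(\mu)$. There is $f_*\in L^2(\mu)$ with $(\psi_\lambda,f_*)=h(\lambda)$ for all $\lambda$, and $(f_*,f_*)=\mathcal I$ by (3).

Fix $\epsilon>0$, and choose $f$ in the span of the $\psi_\lambda$ with $\|f-f_*\|_{L^2(\mu)}\le\epsilon$. By $L^2(\mu)$ approximation, every bounded, $\mu$-a.e. continuous $\chi$ satisfies
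$$(\chi(Z),N-f(Z))_n\to(\chi,f_*-f)\quad\text{in probability}.\tag{7}$$
Steps 2–4 prove that
$$\limsup_n\ \mathbb E\big(\mathbb E[\mathsf s\mid\mathcal O]-T_f\big)^2\le c\,\epsilon^2.\tag{8}$$

Split $[0,6/\tau]$ into finitely many windows of length at most $\Delta$, whose endpoints are not atoms of $\mu$. Let $\mu_\ell$ be the mass of window $\ell$. Let $E_\ell$ project onto the $\xi_q$ with $s_q$ in that window, and let $n_\ell$ be its rank. Call a window *active* if $\mu_\ell>0$.

We work on the event that $\|Z\|\le6/\tau$ and $n_\ell\ge p\mu_\ell/2$ for all $\ell$. This event depends only on $Z$ and has probability tending to one. Its complement contributes $o(1)$ to (8), because fourth moments are bounded.

**Step 2: Control near the spectral diagonal.** For antisymmetric $\Omega$, put $\Omega'=Q^\top\Omega Q$. Let $\partial_\Omega$ be the derivative along $(O_1,O_2)\mapsto(e^{t\Omega}O_1,e^{t\Omega'}O_2)$. If the rotations have density proportional to $e^{-H}$ with respect to Haar measure, invariance gives
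$$\mathbb E[\partial_\Omega\varphi-\varphi\,\partial_\Omega H]=0\quad\text{for smooth }\varphi.\tag{9}$$

Given $Z$ alone, the energy is $H_0=\frac n2\operatorname{Tr}(A^{-1}ZB^{-1}Z^\top)$. Rotating $O_1,O_2$ changes $H_0$ as if $Z$ were replaced by $Z_t=e^{-t\Omega}Ze^{t\Omega'}$. Define the antisymmetric commutator
$$\Xi=[\,ZQ^\top,\ NQ^\top+QN^\top].$$
For $\Omega=ez^\top-ze^\top$,
$$-\partial_\Omega H_0=n\langle N,\Omega Z-Z\Omega'\rangle=n\,z^\top\Xi e.\tag{10}$$

Take $z=\xi_q$ and $e=\xi_{q'}$. At $t=0$,
$$\|\dot Z_t\|_F^2=2(s_q-s_{q'})^2,\qquad \ddot Z_t=-2(s_q-s_{q'})(\xi_q\zeta_q^\top-\xi_{q'}\zeta_{q'}^\top).$$
Using (9) with $\varphi=\partial_\Omega H_0$ gives
$$n\,\mathbb E[(\xi_q^\top\Xi\xi_{q'})^2\mid Z]\le2(s_q-s_{q'})(\chi_q-\chi_{q'}),\qquad \chi_q:=4\tau^{-2}s_q-\mathbb E[\xi_q^\top N\zeta_q\mid Z].$$
The left side is nonnegative, so $\chi_q$ is nondecreasing in $s_q$. It is also bounded. Its oscillations over the windows therefore sum to at most $c$. With $\Xi_\ell=E_\ell\Xi E_\ell$, we conclude that
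$$\sum_{\ell\text{ active}}\frac n{n_\ell^2}\,\mathbb E\big[\|\Xi_\ell\|_F^2\mid Z\big]\le c\,\Delta.\tag{11}$$

**Step 3: Rotations inside the windows.** Choose a point $\bar s_\ell$ in each window, and put
$$D=A^{-1}\Big(\sum_\ell\bar s_\ell E_\ell Q\Big)B^{-1}-\sum_\ell f(\bar s_\ell)E_\ell Q,\qquad \omega=CDv.$$
Then $\|D-(N-f(Z))\|\le c_f\Delta$.

For active $\ell$, let $E_\ell^\circ$ project onto the vectors in the range of $E_\ell$ that are orthogonal to all $u_{i'}$ with $i'\ne i$ and to all $Qv_{j'}$. Put
$$z_\ell=E_\ell^\circ u,\qquad P_\ell=E_\ell^\circ-z_\ell z_\ell^\top/\|z_\ell\|^2,\qquad E^\circ=\sum_\ell E_\ell^\circ.$$
All of these are $\mathcal O$-measurable. From now on, sums over $\ell$ run over active windows.

Given $\mathcal O$, the energy is
$$H=H_0+\frac p2\sum_{i'}u_{i'}^\top C_{i'}^{-1}u_{i'}+\frac n2\sum_{j'}v_{j'}^\top(C'_{j'})^{-1}v_{j'}.$$
Let $e$ be a unit vector in the range of $P_\ell$, and take $\Omega=ez_\ell^\top-z_\ell e^\top$. Then $\Omega u=\|z_\ell\|^2e$, while $\Omega u_{i'}=0$ for $i'\ne i$ and $\Omega'v_{j'}=0$ for all $j'$. By (10),
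$$-\partial_\Omega H=p\|z_\ell\|^2\,u^\top C^{-1}e+n\,z_\ell^\top\Xi_\ell e.$$

Also $\Omega E_{\ell'}Q=E_{\ell'}Q\Omega'$ for every window $\ell'$. So the rotation sends $D$ to $e^{t\Omega}De^{-t\Omega'}$, and $\partial_\Omega\omega=\Omega\omega$.

Apply (9) with $\varphi=e^\top\omega/\|z_\ell\|^2$, for which $\partial_\Omega\varphi=z_\ell^\top\omega/\|z_\ell\|^2$. Sum over an orthonormal basis of the range of $P_\ell$, and then over $\ell$. Since $z_\ell^\top\Xi_\ell z_\ell=0$, the result is the exact identity
$$\mathbb E[\,p\,u^\top Dv\mid\mathcal O\,]=\mathbb E[\mathsf R_1-\mathsf R_2-\mathsf R_3\mid\mathcal O],\tag{12}$$
where
$$\mathsf R_1=p\,u^\top C^{-1}(I-E^\circ)\omega,\qquad 
\mathsf R_2=\sum_\ell\big(\operatorname{Tr}P_\ell-p\,u^\top C^{-1}z_\ell\big)\frac{z_\ell^\top\omega}{\|z_\ell\|^2},\qquad 
\mathsf R_3=n\sum_\ell\frac{z_\ell^\top\Xi_\ell E_\ell^\circ\omega}{\|z_\ell\|^2}.$$

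**Step 4: The three remainders.** Write $\omega=\omega^\perp+\omega^\parallel$, where
$$\omega^\parallel=\sum_\ell\frac{\operatorname{Tr}(Q^\top E_\ell CDC')}{\operatorname{Tr}(Q^\top E_\ell QC')}\,E_\ell Qv.$$
The coefficients are bounded by $c_f$. Thus $\omega^\perp$ is a matrix of norm at most $c_f$, depending only on $(O_1,O_2,Z)$, applied to $v$. Note that $E^\circ\omega^\parallel=0$.

Let $1_\ell$ be the indicator of window $\ell$. By (7) and Bessel's inequality,
$$\limsup_n\mathbb E\|\omega^\parallel\|^2\le c\sum_\ell\frac{(1_\ell,f_*-f)^2}{\mu_\ell}+c_f\Delta^2\le c\,\epsilon^2+c_f\Delta^2.\tag{13}$$

We also claim that
$$\mathbb E\|(I-E^\circ)\omega^\perp\|^2\to0.\tag{14}$$
Inactive windows have total rank $o_{\mathbb P}(n)$ and contribute $o(1)$. For an active window, $E_\ell-E_\ell^\circ$ projects onto the columns of $G_\ell=E_\ell[(u_{i'})_{i'\ne i},\,QV]$. By (G), the least singular value of $G_\ell$ stays bounded below with probability tending to one.

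Each entry of $G_\ell^\top\omega^\perp$ has second moment $O(1/n)$. For the column $E_\ell Qv$, this holds because the entry is a centered quadratic form in $v$, by the choice of $\omega^\parallel$. For the other columns, it holds by conditional independence. As $k=o(n)$, the projection of $\omega^\perp$ tends to zero in probability. Bounded fourth moments then give (14).

Now condition on everything except $u\sim N(0,C/p)$. Neither $\omega$ nor $E_\ell^\circ$ depends on $u$.

*First remainder.* By (13) and (14), $\limsup_n\mathbb E\mathsf R_1^2/n\le c\epsilon^2+c_f\Delta^2$.

*Second remainder.* The form $p\,u^\top C^{-1}E_\ell^\circ u$ has mean $\operatorname{Tr}P_\ell+1$ and fluctuation $O_L(\sqrt n)$. Also $z_\ell^\top\omega=O_L(n^{-1/2})$ and $\|z_\ell\|^{-2}=O_L(1)$. Hence $\mathsf R_2=O_L(1)$.

*Third remainder.* The conditional mean of $\|z_\ell\|^2$ is at least $\gamma(n_\ell-2k)/p$. Replacing $\|z_\ell\|^2$ by that mean changes $\mathsf R_3$ by $O_L(1)$. What remains is linear in $u$, and different windows contribute orthogonal vectors. Using (14), then averaging over $v$, and then using (11),
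$$\frac{\mathbb E\mathsf R_3^2}n\le c\,\mathbb E\sum_\ell\frac{n^2}{n_\ell^2}\|\Xi_\ell\omega^\perp\|^2+o(1)\le c_f\,\mathbb E\sum_\ell\frac n{n_\ell^2}\|\Xi_\ell\|_F^2+o(1)\le c_f\Delta+o(1).$$

Finally, $\sqrt n\,u^\top Dv$ is within $c_f\Delta$ of $\mathsf s-T_f$ in $L^2$. Insert the three bounds into (12), and let $\Delta\to0$ with $f$ fixed. This proves (8).

**Step 5: The likelihood ratio.** Given $U,V$, the experiment is a location family with a smooth positive density. Write $\bar{\mathsf s}(Z)=\mathbb E[\mathsf s\mid\mathcal O]$. The log-likelihood ratio is
$$\int_0^\vartheta\bar{\mathsf s}\big(Z-t\,uv^\top/\sqrt n\big)\,dt.$$
On the event $\|u\|,\|v\|\le2$, these shifts have likelihood ratios with bounded second moment, even when the rotations are known. By Cauchy–Schwarz and (8), replacing $\bar{\mathsf s}$ by $T_f$ costs $O(\epsilon)+o(1)$ in $L^1$ on that event.

Taylor's formula and Lemma A.1 give, uniformly for bounded $t$,
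$$T_f(Z-t\,uv^\top/\sqrt n)=T_f(Z)-t\,(f,f_*)+o_{\mathbb P}(1),\qquad T_f(Z)\Rightarrow N(0,(f,f)).$$
As $\epsilon\to0$, both $(f,f)$ and $(f,f_*)$ tend to $\mathcal I$. ∎

### A.4 Smoothing an Arbitrary Profile

Proposition A.2 requires each local spectrum to be comparable to the global one. This fails, for example, when a wavelet overlaps an outlying eigenvector of $A$. An arbitrary approximation will not do, because (3) shows only that $\mathcal I$ is lower semicontinuous. The next lemma gives an approximation that barely raises $\mathcal I$.

**Lemma A.3.** Let $J=[2\tau/3,3/(2\tau)]$. For small $\delta>0$, there are $\gamma>0$ and a weakly continuous map $\nu\mapsto\nu^\delta$, from probability measures on $[\tau,1/\tau]$ to absolutely continuous probability measures on $J$, with these properties.

(a) $W_1(\nu,\nu^\delta)\le c\sqrt\delta$.

(b) $\gamma\le d\nu^\delta/d\pi^\delta\le1/\gamma$ for all $\nu,\pi$.

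(c) If $\mathfrak p^\delta$ is obtained by smoothing all four measures of $\mathfrak p$, then $\mathcal I(\mathfrak p^\delta)^{1/2}\le\mathcal I(\mathfrak p)^{1/2}+c\sqrt\delta$.

Here $c$ depends only on $\tau$.

*Proof.* Let $\sigma$ be the semicircle density on $J$, and put
$$F(x)=x+\delta\int\frac x{x+t}\,\sigma(t)\,dt.$$
For $a\in[\tau,1/\tau]$, the function $z\mapsto1/(a+F(-z))$ maps the upper half-plane to itself and behaves like $-1/z$ at infinity. So there is a probability measure $P(a,\cdot)$ with
$$\int\frac{P(a,da')}{a'+x}=\frac1{a+F(x)}.\tag{15}$$
Expanding at infinity shows that its mean is $a+\delta$ and its variance is $\delta\int t\sigma(t)\,dt$.

The function $F(-z)+z$ is continuous and $O(\delta)$ on the closed upper half-plane. Its imaginary part at a real point $t$ is $-\pi\delta t\sigma(t)$. So for small $\delta$, $a+F(-t)$ has no real zero, and $P(a,\cdot)$ has density $\delta t\sigma(t)/|a+F(-t)|^2$. By compactness, these densities are uniformly comparable as $a$ varies. Define
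$$\nu^\delta(da')=\frac1{a'}\int a\,P(a,da')\,d\nu(a).$$
This is a probability measure, by (15) at $x=0$. Continuity, (a) and (b) follow.

For (c), first smooth only $\pi_1$ and $\nu_1$. Mark quantities of the new profile by $\delta$. Let $(d,x,y)$ solve (2) for the new profile at $\lambda$. By (15), $(d,F(x),y)$ solves (2) for the old profile at
$$\Lambda=dF(x)y=\lambda+\delta\int\frac\lambda{x+t}\,\sigma(t)\,dt.$$
Moreover $g_1^\delta(\lambda)=g_1(\Lambda)$ and $g_2^\delta(\lambda)=g_2(\Lambda)$. So (5) gives
$$\kappa^\delta(\lambda,\tilde\lambda)=\kappa(\Lambda,\tilde\Lambda)\,\Lambda[\cdot].$$

The function $\varphi=\lambda/(x+t)$ satisfies $1/\varphi=1/(dy)+t/\lambda$. Therefore
$$\varphi[\cdot]=\varphi\tilde\varphi\Big(\frac{(dy)[\cdot]}{dy\,\tilde d\tilde y}+\frac t{\lambda\tilde\lambda}\Big)\succeq0.$$
Hence $\Lambda[\cdot]\succeq1$, and the Schur product theorem gives $\kappa^\delta(\lambda,\tilde\lambda)\succeq\kappa(\Lambda,\tilde\Lambda)$.

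It remains to compare $h^\delta$ with $h$. Work in $L^2$ of the measure $ab\,d\nu_1(a)P(a,da')\,d\nu_2(b)$, and let $\phi_\lambda=1/(d(a'+x)(b+y))$. By (15),
$$h^\delta(\lambda)=\langle\phi_\lambda,1/(a'b)\rangle,\qquad h(\Lambda)=\langle\phi_\lambda,1/(ab)\rangle.$$
The Gram kernel of the $\phi_\lambda$ is dominated by $\kappa^\delta$, by (6). Also $\|1/(a'b)-1/(ab)\|\le c\sqrt\delta$. For all weights $w$, it follows that
$$|w^\top h^\delta|\le\big(\mathcal I(\mathfrak p)^{1/2}+c\sqrt\delta\big)\,(w^\top\kappa^\delta w)^{1/2}.$$
Repeat the argument on the column side, using $(dx)[\cdot]\succeq0$. ∎

### A.5 Proof of Theorem 4.2 and the Corollaries

**Step 1: The upper bound.** Fix $m$, and note that $\tau^2\le v_m\le v_1\le c$. Let $S^\circ$ be the part of $S$ outside the leading block. Since $\|S^\circ\|_F\to0$, each $\widehat K_{ij}$ remains consistent.

The matrix of predictions $(c_j^\top M_\lambda r_i)_{i,j\le k}$ is a product of two blocks of $Y$ with the Lipschitz function $M_\lambda^\top$. Adding $S^\circ$ changes it by at most $c_\lambda(1+\|Z\|)^2\|S^\circ\|_F$ in Frobenius norm. So the proof of Theorem 4.1 gives
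$$\widehat Y_{ij}=S_{ij}+n^{-1/2}G_{ij}+b_{ij},\qquad \mathbb E\sum_{i,j\le k}b_{ij}^2\le c_m\|S^\circ\|_F^2,$$
where $G_{ij}=O_L(1)$ is asymptotically $N(0,v_m(\mathfrak p_{ij}))$. The output is an $m^3$-Lipschitz function of $\widehat Y_{ij}$. By Assumption 2.1(iv), the terms $b_{ij}$ and the omitted entries contribute $o(\mathcal R_m)$, so we discard them.

Consider one coefficient, along a subsequence on which its profile and $\sqrt n\,t_{ij}$ have limits. There are three cases.

- If $\sqrt n\,t_{ij}>m$, the risk is $(1+o(1))v_m/n$. Its ratio to $\rho(t_{ij},v_m/n)$ is as close to one as we wish when $m$ is large.
- If $\sqrt n\,t_{ij}\le m$ has a positive limit, continuity and boundedness of $\eta$ bound the risk by $(1+o(1))\rho(t_{ij},v_m/n)$.
- If $\sqrt n\,t_{ij}\to0$, then $|\eta_t(z)|\le\min(t,t^2|z|)$ bounds the risk by $(1+o(1))t_{ij}^2\sim\rho(t_{ij},v_m/n)$.

Summing over $i,j$ proves the first inequality.

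**Step 2: A prior on the neighborhood.** Choose $\delta$ small in terms of $\varepsilon$. Split $J$ into $p$ consecutive intervals of $\pi_A^\delta$-mass $1/p$. Let $\Sigma_1$ contain one point from each interval. Let the corresponding entry of $\Gamma_{1,i}$ be $p$ times the $\nu_{1,i}^\delta$-mass of that interval. Do the same for the columns. By Lemma A.3(b), this is the setting of Appendix A.3. The resulting spectral distributions are within $o(1)$ of the smoothed ones. Denote the random covariances by $A_0,B_0$.

Complete $U$ to a square matrix $\mathbf U=[U,U_\perp]$, where $U_\perp$ is an orthonormal basis of the orthogonal complement. Define $\mathbf V$ likewise. For $S$ supported on the leading block,
$$\mathbf U^{-1}\Big(Z+\sum_{i,j\le k}S_{ij}u_iv_j^\top\Big)\mathbf V^{-\top}=S+\mathbf U^{-1}Z\mathbf V^{-\top}.\tag{16}$$
Given $O_1,O_2,U,V$, this is the model (1) with $A'=\mathbf U^{-1}A_0\mathbf U^{-\top}$ and $B'=\mathbf V^{-1}B_0\mathbf V^{-\top}$.

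By (G), $\mathbf U$ is within $o_{\mathbb P}(1)$ of an orthogonal matrix. This controls the eigenvalues of $A'$. For the local spectra, let $\Pi_i$ project onto the orthogonal complement of $\{u_{i'}:i'\ne i\}$. Uniformly in $i$, the $q$th moment of the $i$th local spectrum of $A'$ is
$$u_i^\top A_0(\Pi_iA_0)^{q-1}u_i+o_{\mathbb P}(1)=p^{-1}\operatorname{Tr}(\Gamma_{1,i}\Sigma_1^q)+o_{\mathbb P}(1).$$
The equality uses concentration of a quadratic form in $u_i$, a union bound, and $\operatorname{rank}(I-\Pi_i)=o(n)$. The same holds for $B'$. By Lemma A.3(a), $(A',B')\in\mathcal N_\varepsilon(A,B)$ with probability $1-o(1)$, uniformly in $A,B$.

**Step 3: One coefficient.** Put $t_{ij}^\circ=\min(t_{ij},T/\sqrt n)$. Let $\mathsf B_{ij}$ be the supremum of the Bayes risks in $\mathcal E_{ij}$ over priors on $[-t_{ij}^\circ,t_{ij}^\circ]$. Fix $\varepsilon'>0$. We claim that, for $T$ large and $\delta$ small, there are $m_0,n_0$ such that
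$$\mathsf B_{ij}\ge(1-\varepsilon')\,\rho\big(t_{ij},v_{m_0}(\mathfrak p_{ij})/n\big)\tag{17}$$
for all $n\ge n_0$ and all $A,B,i,j$.

Otherwise there is a sequence of violations with $m,n\to\infty$. Pass to a subsequence on which $\mathfrak p_{ij}\to\mathfrak p$ and $\sqrt n\,t^\circ_{ij}\to t_\infty$. Continuity and monotonicity of $v_m$, together with Lemma A.3(c), give
$$\limsup v_m(\mathfrak p_{ij})\le\frac1{\mathcal I(\mathfrak p)}\le\frac{1+c\sqrt\delta}{\mathcal I(\mathfrak p^\delta)}.$$

If $t_\infty=0$, the laws at $\pm t_{ij}^\circ$ merge in total variation. Then $\mathsf B_{ij}\ge(1-o(1))t_{ij}^2$, which contradicts the violation.

Suppose $t_\infty>0$. For a finite prior with masses $\varpi_q$ at $\vartheta_q/\sqrt n$, the Bayes risk multiplied by $n$ is
$$\mathbb E_0\min_z\sum_q\varpi_q(z-\vartheta_q)^2\,\frac{d\mathbb P_{\vartheta_q/\sqrt n}}{d\mathbb P_0}.$$
The integrand is a nonnegative continuous function of the likelihood ratios. Apply Proposition A.2 and the portmanteau theorem to least favorable priors on intervals slightly smaller than $[-t_\infty,t_\infty]$. This gives
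$$\liminf n\mathsf B_{ij}\ge\rho\big(t_\infty,1/\mathcal I(\mathfrak p^\delta)\big).$$
We have $\rho(t,C\sigma^2)\le C\rho(t,\sigma^2)$ for $C\ge1$. Truncation at $T$ changes $\rho$ by a factor that tends to one as $T\to\infty$. This again contradicts the violation, and (17) follows.

**Step 4: Summation.** Draw the $S_{ij}$, $i,j\le k$, independently from priors that nearly attain $\mathsf B_{ij}$, and set the other entries to zero. Apply any estimator to the data (16), and clip its entries to $[-t_{ij}^\circ,t_{ij}^\circ]$.

Revealing all coefficients other than $S_{ij}$ leaves the experiment $\mathcal E_{ij}$. So the average loss is at least $(1-2\varepsilon')\mathcal R_{m_0}$. The loss never exceeds $4\sum(t_{ij}^\circ)^2\le c_T\mathcal R_{m_0}$, so the event $(A',B')\notin\mathcal N_\varepsilon$ contributes $o(\mathcal R_{m_0})$. Hence
$$\mathcal R_\varepsilon^*\ge(1-2\varepsilon'-o(1))\,\mathcal R_{m_0}.$$
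Since $\mathcal R_m\le\mathcal R_{m_0}$ for $m\ge m_0$, a small enough $\varepsilon'$ proves the second inequality. ∎

*Proof of Corollary 4.3.* Here $n\mathcal R_m\to v_m(\mathfrak p)\ge1/\mathcal I(\mathfrak p)$, so Theorem 4.2 gives the lower bound. For the upper bound, apply Theorem 4.1 with $\tau/2$ in place of $\tau$. Use the continuity of $v_m$ to let $\varepsilon\to0$, and then let $m\to\infty$.

Any predictor $g$ of $Z_{11}$ gives an estimator $Y_{11}-g$ with the same squared error. The estimator $\widehat Y_{11}$ has this form, because its weights sum to one and do not depend on $Y_{11}$. So both bounds carry over to prediction. ∎

*Proof of Corollary 4.5.* For balanced trees, $|I_i|\asymp1/i$ and $|J_j|\asymp1/j$. Hence
$$\sum_{i,j\le k}\min(t_{ij}^2,1/n)\asymp n^{-2\alpha/(2\alpha+1)}\log n,\qquad \sum_{\max(i,j)>k}t_{ij}^2=O(k^{-2\alpha}).$$
So Assumption 2.1(iv) holds, and $\mathcal R_m$ has the stated order. ∎

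## References

[1] R. R. Nadakuditi. OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. *IEEE Trans. Inf. Theory* 60 (2014).

[2] M. Gavish, D. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory* 63 (2017).

[3] P.-C. Su, H.-T. Wu. Data-driven optimal shrinkage of singular values under high-dimensional noise with separable covariance structure with application. *Appl. Comput. Harmon. Anal.* 74 (2025).

[4] W. Leeb, E. Romanov. Optimal spectral shrinkage and PCA with heteroscedastic noise. *IEEE Trans. Inf. Theory* 67 (2021).

[5] Y. Zhang, M. Mondelli. Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.

[6] M. Gavish, W. Leeb, E. Romanov. Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices. arXiv:2211.00986.

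[7] B. Landa, F. Strino, F. Parisi, R. Li, Y. Kluger. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

[8] M. Hornstein, R. Fan, K. Shedden, S. Zhou. Joint mean and covariance estimation with unreplicated matrix-variate data. arXiv:1611.04208.

[9] Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.

[10] J. Ankenman, W. Leeb. Mixed Hölder matrix discovery via wavelet shrinkage and Calderón–Zygmund decompositions. *Appl. Comput. Harmon. Anal.* 45 (2018).

[11] I. Johnstone, B. Silverman. Wavelet threshold estimators for data with correlated noise. *J. R. Stat. Soc. B* 59 (1997).

[12] P.-C. Su. Data-driven matrix recovery via optimal shrinkage and spatially resolved singular vector denoising under high-dimensional separable noise. arXiv:2507.09013.

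[13] D. Shen, P. Ding, J. Sekhon, B. Yu. Same root different leaves: time series and cross-sectional methods in panel data. arXiv:2207.14481.

[14] A. Owen, P. Perry. Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Ann. Appl. Stat.* 3 (2009).

[15] G. Allen, R. Tibshirani. Transposable regularized covariance models with an application to missing data imputation. *Ann. Appl. Stat.* 4 (2010).

[16] G. Golub, M. Heath, G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* 21 (1979).

[17] R. Couillet, W. Hachem. Analysis of the limiting spectral measure of large random matrices of the separable covariance type. *Random Matrices Theory Appl.* 3 (2014).

[18] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143 (2009).

[19] D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, V and VI. *Invent. Math.* 132 (1998); *Adv. Math.* 146 (1999).

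[20] B. Simon. Spectral analysis of rank one perturbations and applications. *CRM Proc. Lecture Notes* 8 (1995).

[21] G. Casella, W. Strawderman. Estimating a bounded normal mean. *Ann. Statist.* 9 (1981).

[22] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18 (1990).
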